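\documentclass{amsproc}
\usepackage{amsfonts,amsmath,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dimH}{\dim_{\mathrm H}}
\newcommand{\set}[2]{\{#1\mid\,#2\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title[Stable Inversion of the Legendre-Fenchel Transform]{Set coverings and H\"older stable inversion of the Legendre-Fenchel transform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the equation $f^\star=g$, where $g$ is a finite superlinear convex function on $\R^n$, $n\geq2$, and the unknown $f$ is lower semicontinuous but not necessarily convex. Akian, Gaubert and Kolokoltsov showed that the solution can be unique without $g$ being differentiable. We determine how far this remains true when a uniform error $\varepsilon$ on $g$ is required to move the epigraph of $f$, locally, by $O(\varepsilon^\alpha)$ only. For $1\leq k<n$, such a function $g$ can have a subdifferential of dimension at least $k$ if, and only if, $\alpha<\min(\frac12,\frac{n+k}{n+5k})$. In the plane, differentiability is thus forced exactly from $\alpha=3/7$ on, and we find the optimal H\"older exponent of $\nabla g$. We also find the critical exponent below which the gradients of $g$ can form a Lebesgue null set.
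\end{abstract}
\maketitle

\section{Introduction}
By a {\em preimage} of a convex function $g$ on $\R^n$, we mean a lower semicontinuous (l.s.c.) function $f:\R^n\to\R\cup\{+\infty\}$ whose Legendre-Fenchel transform
\[
f^\star(x)=\sup\set{\ip xy-f(y)}{y\in\R^n}
\]
is equal to $g$. Throughout the paper, $g$ belongs to the set $\sC$ of convex functions $\R^n\to\R$ such that $g(x)/|x|\to+\infty$ as $|x|\to\infty$. Then $g^\star$ is the only convex preimage of $g$, but there may be nonconvex ones.

Akian, Gaubert and Kolokoltsov~\cite{AGK} extended to functional Galois connections the covering theorem of Vorobyev~\cite{Vor} and Zimmermann~\cite{Zim} on max-plus linear equations. For $g\in\sC$, they obtain that the preimage is unique if, and only if, the covering of $\R^n$ by the sets
\begin{equation}\label{e-cover}
(\partial g)^{-1}(y)=\set{x\in\R^n}{y\in\partial g(x)},\qquad y\in\R^n,
\end{equation}
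is {\em topologically minimal}: no nonempty open set of indices $y$ can be discarded~\cite[Proposition~6.3]{AGK}. This is the case when $g$ is differentiable~\cite[Corollary~6.4]{AGK}, which accounts for the smoothness assumption in the G\"artner-Ellis theorem, see~\cite{DZ,AGK2}. Differentiability is not necessary, however: Example~6.5 of~\cite{AGK} gives a convex function of two variables which has a kink and a unique preimage.

We ask here how much that example can be improved when $g$ is known only approximately. Consider the problem:
\[
(\mathcal P_\varepsilon):\qquad\text{Find $f$ l.s.c.\ such that }|f^\star-g|\leq\varepsilon\text{ on }\R^n.
\]
We say that $g$ is {\em $\alpha$-stable} if, on bounded sets, the epigraphs of all the solutions lie within $O(\varepsilon^\alpha)$ of the epigraph of $g^\star$, and conversely. This is a quantitative form of topological minimality. The largest possible exponent is $1/2$, and it characterises the functions with a locally Lipschitz gradient (Section~\ref{sec-stab}).

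Our main result is that, for $1\leq k\leq n-1$, there is an $\alpha$-stable $g\in\sC$ with a subdifferential of dimension at least $k$ if, and only if,
\begin{equation}\label{e-alpha}
\alpha<\alpha_{n,k}:=\min\Bigl(\frac12,\frac{n+k}{n+5k}\Bigr).
\end{equation}
The obstruction is proved in Section~\ref{sec-reg} and the examples are built in Section~\ref{sec-ex}. In the plane, therefore, $\alpha$-stability implies differentiability exactly when $\alpha\geq3/7$. In dimension $n\geq3$, every exponent below $1/2$ is compatible with kinks, and even with subdifferentials of dimension $\lfloor n/3\rfloor$.

The same method gives two further results. When $n=2$ and $3/7<\alpha<1/2$, the optimal local H\"older exponent of $\nabla g$ is $(7\alpha-3)/(3-3\alpha)$. It tends to $1/3$, and not to $1$, as $\alpha$ tends to $1/2$. Next, consider the gradients of $g$. They are the indices which cannot be discarded individually from~\eqref{e-cover}, and also the exposed points which appear in the G\"artner-Ellis lower bound. For an $\alpha$-stable $g$, they have full measure if $\alpha>3/10$ when $n=2$, and if $\alpha>1/3$ when $n\geq3$. Below these values, they can have measure zero. We do not decide this last question at the critical value itself.

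Among convex functions, the Legendre-Fenchel transform is an isometry for suitable epigraphical distances, as shown by Attouch and Wets~\cite{AW}, so the difficulty in $(\mathcal P_\varepsilon)$ comes from the nonconvex solutions. The uniqueness results of~\cite{AGK,AGK2} allow such solutions, but give no rate. The closest quantitative results that we know concern the Monge-Amp\`ere inequality $\det D^2\varphi\geq1$. Extending Pogorelov's example, Caffarelli~\cite{Caf} showed that a convex solution can be affine on a convex set of dimension $k$ exactly when $k<n/2$. Mooney~\cite{Moo} found the optimal Hausdorff dimension of the set where strict convexity fails. These theorems do not apply to $\varphi=g^\star$, whose Hessian determinant vanishes almost everywhere in some of our examples. We do use several ideas of~\cite{Moo}, which are indicated below, in particular that of adding a quadratic form before measuring sets of subgradients.

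\section{H\"older Stability and Minimal Coverings}\label{sec-stab}
We denote by $|\cdot|$ the Euclidean norm, by $|\cdot|_\infty$ the sup norm, and by $B(y,\rho)$ the open Euclidean ball. For $g\in\sC$ and $0<\alpha\leq1$, we always set
\[
\varphi=g^\star,\qquad p=1/\alpha,\qquad D_x(y)=\varphi(y)+g(x)-\ip xy .
\]
The following facts can be found in~\cite{Roc}. The transform $g\mapsto g^\star$ is an involution of $\sC$. The maps $\partial g$ and $\partial\varphi$ have nonempty values and closed graphs, and they send bounded sets to bounded sets. Moreover, $D_x\geq0$, and
\[
D_x(y)=0\iff y\in\partial g(x)\iff x\in\partial\varphi(y).
\]

\begin{definition}\label{def-stable}
The function $g\in\sC$ is {\em $\alpha$-stable} if, for all $R>0$, there exist $C,\varepsilon_0>0$ with the following property: if $0<\varepsilon\leq\varepsilon_0$, if $f$ solves $(\mathcal P_\varepsilon)$, and if $|y|\leq R$, then
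\begin{equation}\label{e-stable}
\exists y'\in\R^n,\qquad |y'-y|\leq C\varepsilon^\alpha\quad\text{and}\quad f(y')\leq\varphi(y)+C\varepsilon^\alpha .
\end{equation}
\end{definition}
The opposite comparison of epigraphs is automatic, since every solution satisfies $f\geq f^{\star\star}\geq\varphi-\varepsilon$. Letting $\varepsilon\to0$ and using the lower semicontinuity of $f$, we see that an $\alpha$-stable function has a unique preimage.

\begin{definition}
Let $F:\R^n\to\R$ be convex, and let $\rho,h,s>0$. A point $y_0$ is {\em $(\rho,h)$-exposed} for $F$ if there exists $x\in\partial F(y_0)$ such that
\begin{equation}\label{e-exposed}
F(y)\geq F(y_0)+\ip x{y-y_0}+h\qquad\text{whenever }|y-y_0|\geq\rho .
\end{equation}
It is a {\em vertex of size $s$} of $F$ if $\partial F(y_0)$ contains a closed ball of radius $s$.
\end{definition}
By convexity, one may replace $h$ by $h|y-y_0|/\rho$ in~\eqref{e-exposed}. A vertex of size $s$ is $(\rho,s\rho)$-exposed for every $\rho$. Both properties persist when we add a finite convex function to $F$, and when we replace $F$ by a larger convex function with the same value at $y_0$.

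\begin{proposition}\label{prop-char}
For $g\in\sC$, the following statements are equivalent:
\begin{enumerate}
\item[(a)] $g$ is $\alpha$-stable;
\item[(b)] for all $R>0$, there is $c>0$ such that, for $|y|\leq R$ and $0<\rho\leq1$, the function $\varphi$ has a $(\rho,c\rho^p)$-exposed point at distance at most $\rho$ from $y$;
\item[(c)] for all $R>0$, there is $c>0$ such that, for $|y|\leq R$ and $0<\rho\leq1$, the family $\{(\partial g)^{-1}(y')\}_{y'\notin B(y,\rho)}$ leaves uncovered a closed ball of radius $c\rho^{p-1}$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a)$\Rightarrow$(b). Let $f$ be equal to $+\infty$ on $U=B(y,\rho/2)$ and to $\varphi$ elsewhere, and let $\varepsilon=\min(\varepsilon_0,(4C)^{-p})\rho^p$. Then $f$ is l.s.c.\ and~\eqref{e-stable} fails, so $f$ does not solve $(\mathcal P_\varepsilon)$. As $f^\star\leq g$, there is $x$ such that $f^\star(x)<g(x)-\varepsilon$. Hence $D_x>\varepsilon$ outside $U$. Any $y_0\in\partial g(x)$ then belongs to $U$ and is $(\rho,\varepsilon)$-exposed.

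(b)$\Rightarrow$(a). Let $f$ solve $(\mathcal P_\varepsilon)$, with $\varepsilon\leq\min(1,c/3)$. Define $\rho$ by $c\rho^p=3\varepsilon$, take $y_0$ as in~(b), and take $x$ as in~\eqref{e-exposed}. There is $y'$ such that $\ip x{y'}-f(y')>g(x)-2\varepsilon$. Since $f\geq\varphi-\varepsilon$, we get $D_x(y')<3\varepsilon$, hence $|y'-y|\leq2\rho$. Since $D_x(y')\geq0$, we also get $f(y')<\varphi(y')+2\varepsilon$. This gives~\eqref{e-stable}, because $\varphi$ is locally Lipschitz.

(b)$\Rightarrow$(c). Take a $(\rho/3,h)$-exposed point $y_0$ with $|y_0-y|\leq\rho/3$ and $h=c(\rho/3)^p$, and let $x$ be as in~\eqref{e-exposed}. If $|x'-x|\leq h/\rho$ and $|y'-y_0|\geq\rho/3$, then
\[
D_{x'}(y')\geq D_{x'}(y')-D_{x'}(y_0)=D_x(y')-\ip{x'-x}{y'-y_0}>0 .
\]
Thus $\partial g(x')\subset B(y,\rho)$, which means that $x'$ is left uncovered.

(c)$\Rightarrow$(b). Let $s=c(\rho/3)^{p-1}$. There is $x$ such that $\partial g(x')\subset B(y,\rho/3)$ for $|x'-x|\leq s$. Take $y_0\in\partial g(x)$, let $|y'-y_0|\geq\rho$, and set $e=(y'-y_0)/|y'-y_0|$. The subgradient inequality at $x+se$ gives $g(x+se)\leq g(x)+s\ip e{y_0}+2s\rho/3$. Hence
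\[
0\leq D_{x+se}(y')\leq D_x(y')-s|y'-y_0|+2s\rho/3,
\]
and $y_0$ is $(\rho,s\rho/3)$-exposed.
\end{proof}

\begin{remark}\label{rem-seq}
A $(\rho,h)$-exposed point remains so when $\rho$ increases or $h$ decreases. To prove~(b), it is therefore enough to fix a positive sequence $\rho_j\to0$ with $\rho_{j+1}\geq\rho_j/2$, and to find, for $|y|\leq R$ and $j\geq j_0$, a $(\rho_j,c\rho_j^p)$-exposed point within distance $C\rho_j$ of $y$. Here $c,C,j_0$ may depend on $R$. A vertex of size $c\rho_j^{p-1}$ is such a point.
\end{remark}

\begin{remark}\label{rem-flat}
Assume that $\varphi$ is affine on a $k$-dimensional ball $\Delta$, and let $x$ be a subgradient of $\varphi$ at a relatively interior point of $\Delta$. Then $D_x$ is affine and nonnegative on $\Delta$ and vanishes at this point, so $\Delta\subset\partial g(x)$. In particular, $\partial\varphi$ is constant on the relative interior of $\Delta$.
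\end{remark}

\begin{proposition}\label{prop-half}
No function of $\sC$ is $\alpha$-stable with $\alpha>1/2$. A function $g\in\sC$ is $\frac12$-stable if, and only if, it is differentiable with a locally Lipschitz gradient.
\end{proposition}
\begin{proof}
By Alexandrov's theorem~\cite[Chapter~6]{EG}, $\varphi$ has a second order expansion at almost every $y$. Its Hessian $A(y)$ is the density of the absolutely continuous part of the positive semidefinite measure $D^2\varphi$. Assume~(b), take such a point $y$ with $|y|\leq R$, and let $y_0$ be the point given by~(b). For any unit vector $e$,
\[
2c\rho^p\leq\varphi(y_0+\rho e)+\varphi(y_0-\rho e)-2\varphi(y_0)=\rho^2\ip{A(y)e}e+o(\rho^2).
\]
Hence $p\geq2$. If $p=2$, it follows that $\varphi-c|\cdot|^2$ is convex on $B(0,R)$. Conversely, if $\varphi$ is strongly convex on every ball, then~(b) holds with $p=2$ and $y_0=y$. Finally, the strong convexity of $\varphi$ on every ball is classically equivalent to the local Lipschitz continuity of $\nabla g$.
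\end{proof}

\section{Regularity of Stable Functions}\label{sec-reg}
\subsection{Statement of the Regularity Result}
From now on, $n\geq2$, $1\leq k\leq n-1$ and $m=n-k$. We write $y=(u,v)\in\R^m\times\R^k$. We set
\[
\beta_{n,k}=\max\Bigl(1,\frac{4k}{n+k}\Bigr),\qquad
\alpha'_{n,k}=\frac1{2+\beta_{n,k}}=\min\Bigl(\frac13,\frac{n+k}{2n+6k}\Bigr).
\]
Note that $1\leq\beta_{n,k}<2$, and that the exponent in~\eqref{e-alpha} is $\alpha_{n,k}=1/(1+\beta_{n,k})$.

We denote by $E_k$ the union of the subdifferentials $\partial g(x)$ of dimension at least $k$. This set is $\sigma$-compact. Indeed, for each integer $i\geq1$, the pairs $(x,y)$ such that $|x|\leq i$, $y\in\partial g(x)$, and $\partial g(x)$ contains a $k$-dimensional ball of radius $1/i$, form a compact set. As in~\cite{AGK}, $Z_a$ is the set of algebraically essential indices of the covering~\eqref{e-cover}:
\[
Z_a=\set{y\in\R^n}{\partial g(x)=\{y\}\text{ for some }x}\supset\R^n\setminus E_1 .
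\]

\begin{theorem}\label{th-reg}
Let $g\in\sC$ be $\alpha$-stable.
\begin{enumerate}
\item[(i)] If $\alpha\geq\alpha_{n,k}$, all the subdifferentials of $g$ have dimension less than $k$.
\item[(ii)] If $\alpha<\alpha_{n,k}$, the Hausdorff dimension of $E_k$ satisfies
\begin{equation}\label{e-dim}
\dimH E_k\leq n-1+\frac1\alpha-\frac1{\alpha_{n,k}} .
\end{equation}
In particular, $E_k$ has measure zero when $\alpha>\alpha'_{n,k}$.
\item[(iii)] If $n=2$ and $3/7<\alpha<1/2$, then $\nabla g$ is locally H\"older continuous with exponent
\[
\gamma(\alpha)=\frac{7\alpha-3}{3-3\alpha}.
\]
\end{enumerate}
\end{theorem}

\subsection{A Packing Inequality, and Proof of Theorem~\ref{th-reg}}
The three assertions rest on a bound for the depth $h$ of exposed points which are spread along a thin cylinder. Its proof is Alexandrov's estimate of the volume of a set of subgradients, applied after adding a quadratic form as in~\cite[Section~3]{Moo}. Here the form is adapted to the width of the cylinder.

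\begin{lemma}\label{lem-pack}
Let $0<r\leq\ell$ and $h,H>0$. Let $F:\R^n\to\R$ be a convex function such that $|F|\leq H$ on $\{|u|\leq4r,\ |v|\leq4\ell\}$. Assume that every point $(0,v)$ with $|v|\leq\ell$ is at distance at most $r$ from an $(r,h)$-exposed point of $F$. Then
\[
h\leq C_n\,H\,(r/\ell)^{\beta_{n,k}},
\]
where $C_n$ depends only on $n$.
\end{lemma}
\begin{proof}
Set $\delta=r/\ell$, $\eta=h/H$, and $F_1(z)=F(rb,\ell t)/H$ for $z=(b,t)\in\R^m\times\R^k$. Thus $|F_1|\leq1$ on $W=\{|b|\leq4,\ |t|\leq4\}$. Let $t_1,\dots,t_J$ be a maximal family of points of the closed unit ball of $\R^k$ with mutual distances larger than $4\delta$. Then $J\geq(4\delta)^{-k}$.

By assumption, there are points $z_i=(b_i,t'_i)$ with $|b_i|\leq1$ and $|t'_i-t_i|\leq\delta$, and affine functions $A_i\leq F_1$ with $A_i(z_i)=F_1(z_i)$, such that
\begin{equation}\label{e-growth}
F_1(z)-A_i(z)\geq\frac\eta\delta\,|t-t'_i|\qquad\text{whenever }|t-t'_i|\geq\delta .
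\end{equation}
Let $e$ be a unit vector of $\R^k$. Adding the inequalities~\eqref{e-growth} at the two points $z_i\pm(0,2e)\in W$, we get $4\geq4\eta/\delta$. Hence
\begin{equation}\label{e-first}
\eta\leq\delta\leq1 .
\end{equation}

Consider now $G(z)=F_1(z)+|b|^2$ and the pairwise disjoint open sets
\[
U_i=\{|b-b_i|<\sqrt\eta,\ |t-t'_i|<\delta\}\subset\{|b|\leq2,\ |t|\leq3\}.
\]
With $x_i=\nabla A_i+(2b_i,0)$, we have
\[
G(z)-G(z_i)-\ip{x_i}{z-z_i}=F_1(z)-A_i(z)+|b-b_i|^2,
\]
and this is at least $\eta$ on the boundary of $U_i$. Let
\[
V=\set{(a,\xi)\in\R^m\times\R^k}{|a|<\sqrt\eta/2,\ |\xi|<\eta/(2\delta)} .
\]
If $x\in x_i+V$, the convex function $G-\ip x\cdot$ is larger on the boundary of $U_i$ than at $z_i$. So its set of minimisers on $\R^n$ is a nonempty subset of $U_i$. It follows that the sets $x_i+V$ are pairwise disjoint.

Each element of $x_i+V$ is a subgradient of $G$ at the centre of a unit ball included in $W$, and $-1\leq G\leq17$ on $W$. Its norm is therefore at most $18$. Comparing volumes, we see that
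\[
\delta^{-k}\,\eta^{m/2}(\eta/\delta)^k=\eta^{(n+k)/2}\,\delta^{-2k}
\]
is bounded in terms of $n$. Thus $\eta\leq C_n\delta^{4k/(n+k)}$, and with~\eqref{e-first} this proves the lemma.
\end{proof}

The lemma applies to cylinders in any position, and after subtraction of any affine function. In the next three proofs, $c$ is the constant of Proposition~\ref{prop-char}(b) for a large enough ball.

\begin{proof}[Proof of (i) in Theorem~\ref{th-reg}]
Here $p\leq1+\beta_{n,k}$. To include the case of equality, we look for cylinders on which $H=o(r)$, in the spirit of~\cite[Lemma~2.3]{Moo}.

Assume that some $\partial g(x)$ has dimension at least $k$. After an isometry and the subtraction of an affine function, which preserve~(b), we may assume that $\varphi$ vanishes on $\{0\}\times\{|v|<5\ell\}$, with $0<\ell\leq1$. By Remark~\ref{rem-flat}, $\partial\varphi(0,v)=\partial\varphi(0)$ on this set. Hence, for $|v|\leq4\ell$, the quotient $\varphi(su,v)/s$ decreases, as $s\downarrow0$, to the finite convex function
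\[
\nu(u)=\max\set{\ip{x'}{(u,0)}}{x'\in\partial\varphi(0)} .
\]
By Dini's theorem, the convergence is uniform on compact sets.

Let $u_0$ be a point where $\nu$ is differentiable, and let $A$ be the affine function tangent to $\nu$ at $u_0$. Given $\lambda>0$, choose $\sigma\in(0,1)$ such that $|\nu(u)-A(u)|\leq\lambda\sigma$ for $|u-u_0|\leq4\sigma$. For $s$ small enough and $r=\sigma s$, we have $r\leq\ell$, $|su_0|\leq1$, and
\[
|\varphi(u,v)-sA(u/s)|\leq2\lambda r\qquad\text{for }|u-su_0|\leq4r,\ |v|\leq4\ell .
\]
Lemma~\ref{lem-pack} gives $cr^p\leq2C_n\lambda r(r/\ell)^{\beta_{n,k}}$, with $c$ independent of $\lambda$. Since $r\leq1$, we get $c\leq2C_n\lambda\ell^{-\beta_{n,k}}$, which is false for small $\lambda$.
\end{proof}

\begin{proof}[Proof of (ii) in Theorem~\ref{th-reg}]
Let $y\in\partial g(x)$, where $\partial g(x)$ contains a closed $k$-dimensional ball $\Delta$ of radius $8\ell$. Set $F(w)=D_x(y+w)$ and $\omega(r)=\max_{|w|\leq r}F(w)$. For $y'\in\Delta$ and $|w|\leq4r$, convexity gives
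\[
0\leq D_x\Bigl(\frac{y+y'}2+w\Bigr)\leq\frac{D_x(y+2w)+D_x(y')}2\leq\omega(8r).
\]
We apply Lemma~\ref{lem-pack} to $D_x$ along the ball $(y+\Delta)/2$. For small $r$, this yields
\begin{equation}\label{e-omega}
cr^p\leq C_n\,\omega(8r)\,(r/\ell)^{\beta_{n,k}} .
\end{equation}

We next convert this growth into mass, as in~\cite[Section~5]{Moo}. Let $\mu$ be the Laplacian of $\varphi$, which is a locally finite positive measure. The function $F$ is nonnegative, and $F(w)$ is at most the mean of $F$ on $B(w,r)$. Hence $\int_{B(0,2r)}F\geq c_nr^n\omega(r)$, for some $c_n>0$. Since $F(0)=0$, we also have $\ip w{\nabla F(w)}\geq F(w)$ almost everywhere. Integrating by parts, we get
\begin{align*}
9r^2\mu(B(y,3r))&\geq\int(9r^2-|y'-y|^2)_+\,d\mu(y')\\
&=2\int_{B(0,3r)}\ip w{\nabla F(w)}\,dw\ \geq\ 2c_nr^n\omega(r).
\end{align*}
Let $d=n-2+p-\beta_{n,k}$, which is the right hand side of~\eqref{e-dim}. Using~\eqref{e-omega}, we obtain $\liminf_{r\to0}r^{-d}\mu(B(y,r))>0$ for all $y\in E_k$. By the Vitali covering lemma, each of the sets
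\[
\set{y\in B(0,i)}{\mu(B(y,r))\geq r^d/i\text{ for all }0<r\leq1/i},\qquad i\geq1,
\]
has finite $d$-dimensional Hausdorff measure. These sets cover $E_k$.
\end{proof}

\begin{proof}[Proof of (iii) in Theorem~\ref{th-reg}]
Here $k=1$, $\beta_{2,1}=4/3$ and $2<p<7/3$. Let $y\neq y'$ be points of $B(0,R)$, let $x\in\partial\varphi(y)$ and $x'\in\partial\varphi(y')$, and set $\ell=|y-y'|/8$. We have $0\leq D_x\leq D_x(y')$ on the segment $[y,y']$. Moreover, $D_x$ has on $B(0,R+4)$ a Lipschitz constant $\Gamma$ which depends only on $g$ and $R$. For $r\leq\min(1,\ell)$, Lemma~\ref{lem-pack} gives
\[
cr^p\leq C_n\,(D_x(y')+4\Gamma r)\,(r/\ell)^{4/3}.
\]
Take $r=\lambda\ell^q$, with $q=4/(7-3p)>4$. The inequality becomes
\[
D_x(y')+4\Gamma r\geq(c/C_n)\,\lambda^{p-7/3}\,r .
\]
If $\lambda>0$ is small enough, independently of $y$ and $y'$, then $r\leq\min(1,\ell)$ and $D_x(y')\geq r$. Therefore
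\[
|x-x'|\,|y-y'|\geq\ip{x-x'}{y-y'}=D_x(y')+D_{x'}(y)\geq\lambda\,8^{-q}|y-y'|^q .
\]
Since $\partial g$ is locally bounded, it is single valued and locally H\"older continuous with exponent $1/(q-1)=\gamma(\alpha)$.
\end{proof}

\section{Existence of Stable Functions with Singularities}\label{sec-ex}
\subsection{Statement of the Existence Results}
\begin{theorem}\label{th-ex}
Let $n\geq2$, $1\leq k\leq n-1$ and $\alpha>0$.
\begin{enumerate}
\item[(i)] If $\alpha<\alpha_{n,k}$ and $0\leq\tau<\min(1,1/\alpha-1/\alpha_{n,k})$, there is an $\alpha$-stable $g\in\sC$ such that $\dimH E_k\geq k+\tau$. In particular, $E_k\neq\emptyset$.
\item[(ii)] If $\alpha<\alpha'_{n,k}$, there is an $\alpha$-stable $g\in\sC$ such that $\R^n\setminus E_k$ and $Z_a$ have measure zero.
\item[(iii)] If $n=2$, $3/7\leq\alpha<1/2$ and $\gamma'>\gamma(\alpha)$, there is an $\alpha$-stable $g\in\sC$ whose gradient is not $\gamma'$-H\"older continuous in any neighbourhood of $0$.
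\end{enumerate}
\end{theorem}

Together with Theorem~\ref{th-reg}, this has the following consequences.

\begin{corollary}
There is an $\alpha$-stable $g\in\sC$ with a subdifferential of dimension at least $k$ if, and only if, $\alpha<\alpha_{n,k}$. Such a function exists for every $\alpha<1/2$ if, and only if, $k\leq n/3$.\qed
\end{corollary}

\begin{corollary}
Let $k=n-1$ and $\alpha'_{n,k}\leq\alpha<\alpha_{n,k}$. The supremum of $\dimH E_k$ over all $\alpha$-stable functions $g\in\sC$ is the right hand side of~\eqref{e-dim}.\qed
\end{corollary}

\subsection{Polyhedral Functions with Large Vertices}
We first show that the exponent in Lemma~\ref{lem-pack} can be approached. We fix $\beta\in(\beta_{n,k},2)$ and set $\theta=\beta/(4-2\beta)$, so that
\begin{equation}\label{e-theta}
\theta>\max(1/2,k/m),\qquad(\beta-1)(2\theta+1)=2\theta-1 .
\end{equation}
The constants $c_1,c_2,c_3\in(0,1]$ below depend only on $n,k,\beta$.

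The first lemma uses the coding by digits which underlies Lebesgue's space-filling curve. It lets many values of the tangential variable coexist, by sending them to distant transversal positions. A similar device is at work in Whitney's example of a function with an interval of critical values~\cite{Whi}.

\begin{lemma}\label{lem-digit}
There is a map $\psi:\R^k\to\R^m$ such that $\psi(0)=0$ and
\[
\dist(\psi(t)-\psi(t'),\Z^m)\geq c_1|t-t'|^\theta\qquad\text{whenever }|t-t'|\leq1/2 .
\]
\end{lemma}
\begin{proof}
Since $m\theta>k$, there is an integer $M\geq2$ such that $P=2M^k$ and $Q=M^m$ satisfy $P\leq Q^\theta$. Choose a bijection
\[
\pi:\{0,1,\dots,Q-1\}^k\to\{0,2,\dots,P-2\}^m
\]
with $\pi(0)=0$; both sets have $M^{mk}$ elements. If $t\in[0,1)^k$ has the usual expansion $\sum_{j\geq1}t_jQ^{-j}$ in base $Q$, set $\psi(t)=\sum_{j\geq1}\pi(t_j)P^{-j}$.

Assume that the expansions of $t,t'\in[0,1)^k$ first differ at rank $j$. Then $|t-t'|\leq\sqrt k\,Q^{1-j}$. Some coordinate of $\psi(t)-\psi(t')$ has absolute value at least
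\[
2P^{-j}-(P-2)\sum_{i>j}P^{-i}\geq P^{-j},
\]
and at most $(P-2)/(P-1)\leq1-P^{-j}$. Hence
\[
\dist(\psi(t)-\psi(t'),\Z^m)\geq P^{-j}\geq Q^{-j\theta}\geq\bigl(|t-t'|/(Q\sqrt k)\bigr)^\theta .
\]
We extend $\psi$ to $\R^k$ by periodicity. When $|t-t'|\leq1/2$, the representatives of $t$ and $t'$ in $[0,1)^k$ are at distance at least $|t-t'|$, and the result follows.
\end{proof}

\begin{lemma}\label{lem-set}
Let $0<\delta\leq1$, and set $\|(b,t)\|=\max(\delta|b|_\infty,|t|_\infty)$ on $\R^m\times\R^k$. There is a locally finite set $\Lambda\subset\R^n$ containing $0$, such that every point of $\R^n$ is within $\delta/2$ of $\Lambda$ for the norm $\|\cdot\|$, and
\begin{equation}\label{e-sep}
|z-z'|^2\geq c_2\,\delta^{\beta-1}\|z-z'\|\qquad\text{for all }z,z'\in\Lambda .
\end{equation}
\end{lemma}
\begin{proof}
Let $L=\delta^{\beta-1}\leq1$ and
\[
\Lambda=\set{(b,t)}{t\in\delta\Z^k,\ b\in\psi(t/L)+\Z^m}.
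\]
Only~\eqref{e-sep} needs a proof. Since $\|\cdot\|\leq|\cdot|$, it holds with $c_2=1/2$ when $|z-z'|\geq L/2$. Assume that $0<|z-z'|<L/2$, and write $z-z'=(b,t)$. If $t$ were zero, $b$ would be a nonzero vector of $\Z^m$, which is impossible. So $\delta\leq|t|<L/2$. By~\eqref{e-theta}, $2\theta>1$ and $L^{2\theta+1}=\delta^{2\theta-1}$. Lemma~\ref{lem-digit} then gives
\[
|b|^2\geq c_1^2(|t|/L)^{2\theta}\geq c_1^2\,\delta^{2\theta-1}L^{-2\theta}|t|=c_1^2L|t| .
\]
In particular, $|b|\geq c_1\sqrt{L\delta}\geq c_1L\delta$, so that $|b|^2\geq c_1L\delta|b|$ as well. This proves~\eqref{e-sep} with $c_2=\min(1/2,c_1^2)$.
\end{proof}

We now lift $\Lambda$ to a paraboloid, as one does to construct a Delaunay subdivision. Inequality~\eqref{e-sep} leaves room for a cone at each lifted point.

\begin{lemma}\label{lem-block}
Let $0<\rho\leq r\leq\ell$ and $N(u,v)=\max(|u|/r,|v|/\ell)$. There is a polyhedral convex function $\Psi=\Psi_{\rho,r,\ell}$ on $\R^n$, with $0\leq\Psi\leq N$, such that every point $y$ with $N(y)\leq2$ is at distance at most $\rho/4$ from a vertex of $\Psi$ of size
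\[
c_3\,\rho\,r^{-2}(r/\ell)^\beta .
\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem-set} with $\delta=r/\ell$. Set $\sigma=\rho/(2\sqrt n\,r)$, $s=c_2\sigma\delta^{\beta-1}\leq1$, and $S=\set{z\in\sigma\Lambda}{|z|\leq4}$. Define
\[
\Phi(z)=\max_{z_0\in S}\bigl(|z|^2-|z-z_0|^2+s\|z-z_0\|\bigr).
\]
Each term is polyhedral, convex and $9$-Lipschitz, and the term indexed by $0$ is nonnegative. By~\eqref{e-sep}, $|z-z_0|^2\geq s\|z-z_0\|$ for $z,z_0\in S$. Hence, at a point $z_0\in S$, the maximum is attained by the term indexed by $z_0$. In particular, $\Phi(0)=0$, and $0\leq\Phi(z)\leq9|z|$.

Let $T(u,v)=(u/r,v/\ell)$. We have $|Ty|\leq\sqrt2\,N(y)$ and $\|Ty\|=|y|_\infty/\ell$. The function $\Psi=\frac1{13}\Phi\circ T$ thus satisfies $0\leq\Psi\leq N$. Each point of $T^{-1}S$ is a vertex of $\Psi$ of size
\[
\frac s{13\sqrt n\,\ell}=\frac{c_2}{26n}\,\rho\,r^{-2}\delta^\beta .
\]
Finally, let $N(y)\leq2$. There is $y_0$ such that $Ty_0\in\sigma\Lambda$ and $\|Ty-Ty_0\|\leq\sigma\delta/2$. Then $|y-y_0|\leq\rho/4$, so $N(y_0)\leq9/4$ and $Ty_0\in S$.
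\end{proof}

\subsection{Proof of Theorem~\ref{th-ex}}
In each case, we construct $\varphi\in\sC$ and take $g=\varphi^\star$. Adding a convex function preserves vertices, so the scales can be treated independently. We only have to truncate the functions $\Psi$ so that they do not affect the sets on which $\varphi$ should be flat. Note that $p>2$ in all three cases. The positive constants $c,C$ may change from one formula to the next, but do not depend on the scales.

\begin{proof}[Proof of (i) in Theorem~\ref{th-ex}]
Choose $\beta\in(\beta_{n,k},2)$ such that $\beta+\tau<p-1$. We sum over the gaps of a Cantor set, as in~\cite[Section~4]{Moo}. If $\tau=0$, let $K=\{0\}\subset\R^m$. Otherwise, let $K$ be the symmetric Cantor set of ratio $2^{-1/\tau}<1/2$ built on the segment $[0,1/2]$ of the first axis of $\R^m$. In both cases, $\dimH K=\tau$, and $K$ is covered by $Cr^{-\tau}$ balls of radius $r$, for $r\leq1$. Moreover, for $\rho\leq1$, every $u\in\R^m$ is within distance $C\rho$ of a point $u_1$ such that $\dist(u_1,K)\geq3\rho$.

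For $r\leq1$, the set
\[
A_r=\set{a\in(r/\sqrt m)\Z^m}{2r\leq\dist(a,K)\leq7r}
\]
has at most $Cr^{-\tau}$ elements. For $a\in A_r$ and $\rho\leq r$, set
\[
w_{a,r,\rho}(u,v)=\max\bigl(2|u-a|,\ r\Psi_{\rho,r,1}(u-a,v)+2r\bigr).
\]
This function is convex, and $0\leq w_{a,r,\rho}(y)\leq C(1+|y|)$. If $u\in K$ and $|v|\leq1$, then $|u-a|\geq2r$ and $r\Psi_{\rho,r,1}(u-a,v)\leq|u-a|$, so the first term attains the maximum. If $|u-a|\leq r$, the second term does. Define
\[
\varphi(y)=(|y|^2-1)_++\sum_{j\geq1}j^{-3}\sum_{i=0}^j2^{-i\tau}\sum_{a\in A_{2^{-i}}}w_{a,2^{-i},2^{-j}}(y).
\]
The series converges, and $\varphi\in\sC$. For $u\in K$, the function $\varphi(u,\cdot)$ is constant on $\{|v|\leq1/2\}$. By Remark~\ref{rem-flat}, $E_k$ contains $K\times\{|v|\leq1/2\}$, so $\dimH E_k\geq k+\tau$.

To prove stability, we use Remark~\ref{rem-seq} with $\rho=\rho_j=2^{-j}$. A point $y$ with $|y|\geq1$ is $(\rho,\rho^2)$-exposed for $|\cdot|^2-1$, hence for its positive part, and hence for $\varphi$.

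Let now $y=(u,v)$ with $|y|<1$, and take $u_1$ as above. For large $j$, we have $3\rho\leq\dist(u_1,K)\leq2$. So there is $r=2^{-i}\in[\rho,1]$ such that $3r\leq\dist(u_1,K)<6r$, and there is $a\in A_r$ such that $|u_1-a|\leq r/2$. By Lemma~\ref{lem-block}, the function $\Psi_{\rho,r,1}(\cdot-a,\cdot)$ has a vertex $y_0=(u_0,v_0)$ of size $c_3\rho r^{\beta-2}$ within $\rho/4$ of $(u_1,v)$. Since $|u_0-a|\leq r$, this point is a vertex of $\varphi$ of size
\[
c_3\,j^{-3}\rho\,r^{\beta+\tau-1}\geq c_3\,j^{-3}\rho^{\beta+\tau}\geq c\rho^{p-1}.
\]
As $|y_0-y|\leq C\rho$, the function $g$ is $\alpha$-stable.
\end{proof}

\begin{proof}[Proof of (ii) in Theorem~\ref{th-ex}]
Choose $\beta\in(\beta_{n,k},2)$ such that $1+\beta<p-1$. For $j\geq2$, set
\[
r_j=2^{-j},\qquad\rho_j=j^2r_j,\qquad A_j=\set{a\in\rho_j\Z^m}{|a|\leq j}.
\]
For $a\in A_j$, define
\[
h_{j,a}(u,v)=r_j^2\bigl(\Psi_{r_j,r_j,j}(u-a,v)+1\bigr)-|u-a|^2 .
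\]
The bounds $0\leq\Psi\leq N$ show that $h_{j,a}\leq1+|v|$ everywhere, that $h_{j,a}>0$ when $|u-a|<r_j$, and that
\begin{equation}\label{e-neg}
h_{j,a}(u,v)<0\qquad\text{when }|u-a|\geq2r_j\text{ and }|v|\leq j .
\end{equation}
Each function $|u|^2+h_{j,a}$ is convex, and so is $w_j=|u|^2+\max_{a\in A_j}(h_{j,a})_+$. Hence
\[
\varphi(u,v)=\sum_{j\geq2}j^{-2}w_j(u,v)+\sum_{i\geq0}(|v|_\infty-i)_+
\]
defines a function of $\sC$.

Let $y=(u,v)$ with $|y|\leq R$, and let $j$ be large in terms of $R$. There is $a\in A_j$ such that $|u-a|\leq\sqrt m\,\rho_j$. Lemma~\ref{lem-block} gives a vertex $y_0$ of $\Psi_{r_j,r_j,j}(\cdot-a,\cdot)$ within $r_j/4$ of $(a,v)$. We have $h_{j,a}(y_0)>0$, and $h_{j,a'}(y_0)<0$ for $a'\neq a$, by~\eqref{e-neg}. Thus $w_j$ and $|u|^2+h_{j,a}$ agree at $y_0$, and $y_0$ is a vertex of $\varphi$ of size
\[
c_3\,j^{-2-\beta}\,r_j^{1+\beta}\geq c\rho_j^{p-1}.
\]
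By Remark~\ref{rem-seq}, $g$ is $\alpha$-stable.

In a fixed ball of $\R^m$, the points at distance less than $2r_j$ from $A_j$ have measure $O(j^{-2m})$. By the Borel-Cantelli lemma, almost every $u$ satisfies $\dist(u,A_j)\geq2r_j$ for all large $j$. Fix such a point $u$. By~\eqref{e-neg}, on any bounded subset of $\R^k$, all but finitely many of the functions $w_j(u,\cdot)$ are constant. The others are polyhedral. So $\varphi(u,\cdot)$ is affine in a neighbourhood of almost every $v$, and for such $v$ we have $(u,v)\in E_k$, by Remark~\ref{rem-flat}. Since $E_k$ is a Borel set, Fubini's theorem shows that its complement has measure zero.

Finally, if $y\in E_k$ and $\varphi$ is differentiable at $y$, only one set $\partial g(x)$ contains $y$, and it is not a singleton. Hence $y\notin Z_a$, and $Z_a$ has measure zero.
\end{proof}

\begin{proof}[Proof of (iii) in Theorem~\ref{th-ex}]
Here $m=k=1$. The number $\kappa_0=(7-3p)/4\in[0,1/4)$ satisfies
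\[
\frac{\kappa_0}{1-\kappa_0}=\gamma(\alpha),\qquad\frac43(1-\kappa_0)=p-1 .
\]
We can thus choose $\kappa\in(\kappa_0,1)$, and then $\beta\in(4/3,2)$, such that
\[
\frac\kappa{1-\kappa}<\gamma',\qquad\beta':=\max(1,(1-\kappa)\beta)<p-1 .
\]
For $\rho\leq r\leq1$, set $N_r(u,v)=\max(|u|/r,|v|/r^\kappa)$ and
\[
w_{r,\rho}=r\,\bigl(\Psi_{\rho,r,r^\kappa}+2N_r-3/2\bigr)_+ .
\]
This convex function satisfies $0\leq w_{r,\rho}\leq3rN_r\leq3|\cdot|$, and it vanishes where $N_r\leq1/2$. The expression in parentheses is nonnegative where $N_r\geq3/4$. Define $\varphi\in\sC$ by
\[
\varphi(y)=(|y|^2-1)_++\sum_{j\geq1}j^{-3}\sum_{i=0}^jw_{2^{-i},2^{-j}}(y).
\]

As in the proof of~(i), it is enough to check stability for $|y|<1$ and $\rho=2^{-j}$. Let $r$ be the smallest number $2^{-i}\in[\rho,1]$ such that $N_r(y)\leq2$. If $r>\rho$, then $N_r(y)\geq N_{r/2}(y)/2>1$. If $r=\rho$ and $N_r(y)<1$, we replace the first coordinate of $y$ by $\rho$. In all cases, $y$ is within $2\rho$ of a point where $1\leq N_r\leq2$. The vertex of $\Psi_{\rho,r,r^\kappa}$ given by Lemma~\ref{lem-block} near this point satisfies $N_r\geq3/4$. It is therefore a vertex of $\varphi$ of size
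\[
c_3\,j^{-3}\rho\,r^{(1-\kappa)\beta-1}\geq c_3\,j^{-3}\rho^{\beta'}\geq c\rho^{p-1}.
\]
Hence $g$ is $\alpha$-stable, and it is differentiable by Theorem~\ref{th-reg}(i).

Since $\varphi\geq0=\varphi(0)$, we have $g\geq0=g(0)$, so $\nabla g(0)=0$. Now $w_{r,\rho}(0,v)$ is at most $3r^{1-\kappa}|v|$, and it vanishes unless $r^\kappa<2|v|$. Summing a geometric series, we get $\varphi(0,v)\leq C|v|^{1/\kappa}$ for $|v|\leq1$. For small $\xi>0$, it follows that
\[
g(0,\xi)\geq\max_{0\leq v\leq1}\bigl(\xi v-Cv^{1/\kappa}\bigr)\geq c\,\xi^{1+\kappa/(1-\kappa)} .
\]
If $\nabla g$ were $\gamma'$-H\"older continuous near $0$, we would have $g(0,\xi)=O(\xi^{1+\gamma'})$, contrary to the choice of $\kappa$.
\end{proof}

\section{Some Special Cases}
\begin{example}
For $n=2$, Proposition~\ref{prop-half} and Theorems~\ref{th-reg} and~\ref{th-ex} give the following description of the $\alpha$-stable functions $g\in\sC$.
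\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|p{0.64\textwidth}}
$\alpha=1/2$ & $\nabla g$ is locally Lipschitz.\\
$3/7<\alpha<1/2$ & $\nabla g$ is locally H\"older, with optimal exponent $\gamma(\alpha)<1/3$.\\
$\alpha=3/7$ & $g$ is differentiable, but no H\"older exponent of $\nabla g$ is valid for all such $g$.\\
$3/10\leq\alpha<3/7$ & $g$ may have kinks, and the supremum of $\dimH E_1$ is $1/\alpha-4/3$.\\
$\alpha<3/10$ & The gradients of $g$ may form a set of measure zero.
\end{tabular}
\end{center}
In the last case, almost every index can be discarded from the covering~\eqref{e-cover}, one at a time, although discarding a ball of indices of radius $\rho$ uncovers a ball of radius $c\rho^{1/\alpha-1}$, locally uniformly.
\end{example}

\begin{example}
The familiar degenerate convex functions do not approach the exponent $\alpha_{n,k}$. Assume that $\varphi(u,v)=|u|^a(\lambda+|v|^2)$ near the origin, with $a>1$ and $\lambda>0$. This is the form of Pogorelov's example (see~\cite[Section~1]{Moo}), and also of Example~6.5 of~\cite{AGK}, where $n=2$, $a=2$ and $\lambda=3$. At a point within distance $\rho$ of the origin, the second difference of $\varphi$ with step $\rho$ in a direction of $\{0\}\times\R^k$ is at most $2\rho^{a+2}$. If this point is $(\rho,h)$-exposed, then $h\leq\rho^{a+2}$. So Condition~(b) of Proposition~\ref{prop-char} can hold near the origin only if
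\[
\alpha\leq\frac1{a+2}<\frac13<\alpha_{n,k}.
\]
For the example of~\cite{AGK}, this bound is $1/4$. By Theorems~\ref{th-reg} and~\ref{th-ex}, a nondifferentiable function of $\sC$ in the plane can achieve any exponent smaller than $3/7$, and no other.
\end{example}

\begin{remark}
Two points are not settled here. We do not know whether $E_k$ can have positive measure when $\alpha=\alpha'_{n,k}$. When $k<n-1$, we have identified the exponents at which $E_k$ can become nonempty and of positive measure, but we do not claim that~\eqref{e-dim} is optimal between them.
\end{remark}

\end{document}
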